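\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,enumerate,algorithm,algpseudocode,fullpage}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\gH}{\mathsf{H}}
\newcommand{\gW}{\mathsf{W}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mE}{\mathbf{E}}
\newcommand{\mS}{\mathbf{\Sigma}}
\newcommand{\mO}{\mathbf{\Omega}}
\newcommand{\pc}{\mathrm{pc}}
\newcommand{\cc}{\mathrm{cc}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Ball}{\mathrm{Ball}}
\newcommand{\cO}{\mathcal{O}}

\title{Learning linear structural equation models in polynomial time with a near-optimal coefficient of $\log p$}
\author{Claude}
\date{Autonomous unpublished manuscript}

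\begin{document}
\maketitle

\begin{abstract}
We study how many observations a polynomial-time algorithm needs to recover a linear structural equation model (SEM) with $p$ variables, degree $d$ and unknown noise variances. For accuracy $\varepsilon$, Ghoshal and Honorio proved that $\cO(d^8\varepsilon^{-2}\log p)$ samples suffice for sub-Gaussian noise, and $\cO(d^8\varepsilon^{-2}p^{2/m})$ for noise with $4m$ moments. Assuming only four moments and a weaker identifiability condition, we replace both bounds by $\cO(d\,\varepsilon^{-2}\log p)+n_0$. Here $n_0$ does not depend on $p$, and is polynomial in $d$, $1/\varepsilon$ and the condition number. The first term is minimax optimal. More generally, for in-degree $q$, edge strength $\rho$ and identifiability margin $\gamma$, the coefficient of $\log p$ is $\cO(q+\rho^{-2}+\gamma^{-2})$, which is optimal up to a factor of at most $\log(2+q\rho^2)$. The condition number, the marginal variances and the size of the Markov blankets do not enter this coefficient. With the other parameters fixed, the algorithm takes $\cO(p^2\log p)$ operations.
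\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
A linear SEM writes each of $p$ observed quantities as a weighted sum of a few others plus independent noise. The directed acyclic graph (DAG) of these dependencies is the usual target of causal discovery. When $p$ is large, the cost of recovering it is governed by the coefficient of $\log p$ in the sample size. In the known polynomial-time guarantees, this coefficient contains marginal variances, eigenvalue ratios or powers of the Markov blanket size. For noise with finitely many moments, those guarantees are polynomial in $p$. We show that these costs can be moved into an additive term that is independent of $p$.

\paragraph{Our Contribution.}
Consider an SEM of in-degree $q$ whose covariance matrix has condition number $\kappa$ and whose noise has bounded kurtosis. Suppose that every edge has strength (partial correlation) at least $\rho$, and that the identifiability condition of Ghoshal and Honorio \cite{GH} holds with relative margin $\gamma$. Our main result, Theorem~\ref{thm:main}, is a polynomial-time algorithm that recovers the DAG with probability $1-\delta$ from
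\begin{equation}\label{eq:intro}
n=\cO\Big(\big(q+\rho^{-2}+\gamma^{-2}\big)\log\frac p\delta\Big)+\mathrm{poly}\big(q,\kappa,\rho^{-1},\gamma^{-1}\big)
\end{equation}
samples. The same bound holds under the forward identifiability condition used in later work. Faithfulness is not assumed, nor is a lower bound on all nonzero entries of the precision matrices, as in \cite{GH}. Even for Gaussian noise and unlimited computation, the first term of \eqref{eq:intro} can be improved by at most a factor $\cO(\log(2+q\rho^2))$, and by at most a constant if $q\le\rho^{-2}+\gamma^{-2}$.

The rates in \cite{GH} are quoted for weights and noise variances of order one. In that setting our first term is $\cO(d\,\varepsilon^{-2}\log(p/\delta))$, and we prove a matching lower bound. So the exponent of $d$ falls from $8$ to its optimal value $1$, and the factor $(p^2/\delta)^{1/m}$ for heavy-tailed noise becomes $\log(p/\delta)$. If $q$ is replaced by $q^2$ in \eqref{eq:intro}, the additive term can be dropped even when $\kappa$ is a small power of $p$.

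Our optimality claims concern the coefficient of $\log p$. The additive term is large and we have not optimized it, so earlier bounds can be smaller when $\log p$ is small compared with the degree or with $\kappa$. When only marginal variances and precision matrices are bounded, we fall back on the sub-Gaussian rate of \cite{GH}, which remains valid under four moments (Proposition~\ref{prop:global}).

\paragraph{Our Techniques.}
Before ordering any vertices, we construct an undirected graph $\gH$ that contains every true edge and whose degree is independent of $p$. We grow small overlapping clusters of variables, merging two of them when their canonical correlation is visibly large. Two vertices are joined in $\gH$ when their partial correlation inside some cluster is large.

This rule alone needs a threshold of order $1/q$, and hence $q^2\log p$ samples, because many weak correlations among the parents of a vertex can add up and hide them. We therefore also merge clusters that are close in the graph $\gH$ found so far. Parents that remain far apart are almost uncorrelated, and a threshold of order $1/\sqrt q$ is then enough.

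Although the search is adaptive, it stays local in a fixed sparse graph determined by the true covariance. So only a constant times $p^2$ subsets enter the union bound, in place of the roughly $p^{d^2}$ possible Markov blankets. Each of these subsets is small enough for a median-of-means covariance estimate whose error is relative.

\section{Related Work}

Linear SEMs are identifiable when the noise variances are equal \cite{PB} or known up to scale \cite{LB}. Ghoshal and Honorio \cite{GH} gave a \emph{backward} condition, under which a terminal vertex minimizes the diagonal of the precision matrix. A \emph{forward} condition, under which the next vertex in the order minimizes a conditional variance, comes from \cite{CDW,Park}.

Under the backward condition, the known bounds depend on the largest Markov blanket size $d_M$, which can be of order $d^2$. Park et al.\ \cite{PMPJ} and Hwang et al.\ \cite{HLOP} state the rates $d_M^2\log p$ for sub-Gaussian noise and $d_M^2p^{2/m}$ for noise with $4m$ moments. They assume incoherence or matrix norm bounds and treat the remaining parameters as constants.

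For equal variances, Gao, Tai and Aragam \cite{GTA} obtain $q\log(p/q)$ samples in time $p^{\cO(q)}$, again with the other parameters fixed. Daskalakis, Kandiros and Yao \cite{DKY} remove the condition number. Write $b$ for the smallest absolute edge weight, $\tau=1+\max_j\sum_lB_{lj}^2$ and $V=\max_j\Sigma_{jj}$. For standard Gaussian noise, their algorithm uses $\cO(q(b^{-4}+\tau b^{-2})\log p)$ samples and time $p^{\cO(q)}$. Their polynomial-time algorithm uses $\cO(Vq^4\tau^3b^{-4}\log p)$ samples. The strongest polynomial-time bound we know is due to Shin et al.\ \cite{HOST}. For Gaussian noise and an additive forward margin $g$, they need
\[
n\gtrsim\Big[\frac{qV}{\lambda_{\min}(\mS)}\Big(1+\frac{\sigma_{\max}^2}{g}\Big)+\frac{V\max_j\Omega_{jj}}{b^2}+\Big(1+\frac Vg\Big)^2\Big]\log p
\]
samples and $\cO(np^3+p^4)$ operations. Our terms $q$, $\rho^{-2}$ and $\gamma^{-2}$ are respectively at most these three terms, and contain neither $V$ nor $\lambda_{\min}(\mS)$.

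Several of our tools are borrowed. Removing terminal vertices is the strategy of \cite{GH}, and searching within a superstructure goes back at least to \cite{PIM}. Our test for a parent set adapts that of Misra, Vuffray and Lokhov \cite{MVL}, which was applied to DAGs in \cite{DKY}. The closest precedent for the cluster search is graphlet screening \cite{JZZ}, which scans small connected sets of a thresholded Gram matrix. Here the corresponding graph is too faint to be estimated and appears only in the analysis. The decay estimate follows Demko, Moss and Smith \cite{DMS}. For median-of-means and robust covariance estimation see \cite{LM,MZ}. The lower bounds are Fano arguments in the manner of \cite{WWR,DKY}.

\section{Preliminaries}

Let $\G$ be a DAG on $[p]$, $p\ge2$, and let $\pi(i)$ be the set of parents of $i$. The \emph{family} of $i$ is $F_i=\pi(i)\cup\{i\}$. Every vertex has at most $q$ parents and at most $d$ neighbors, where $1\le q\le d$. The \emph{skeleton} is the underlying undirected graph. A set $A$ is \emph{ancestral} if it contains the parents of all its members, and $\G[A]$ denotes the induced subgraph. A vertex is \emph{terminal} if it has no children.

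An SEM $(\G,\mB,\{\sigma_i^2\})$ is given by $X=\mB X+N$, where $B_{ij}\ne0$ exactly when $j\in\pi(i)$. The $N_i$ are independent and centered, with variances $\sigma_i^2>0$. Our only tail assumption is
\[
\E N_i^4\le\nu\sigma_i^4\qquad(i\in[p])
\]
for some $\nu\ge3$. This covers both noise classes of \cite{GH}. Let $\mS=\E XX^T$, $\mO=\mS^{-1}$ and $\mO^A=(\mS_{AA})^{-1}$. Rescaling all variables by one constant leaves $\mB$ unchanged, so we choose units in which
\[
\mI\preceq\mS\preceq\kappa\mI,\qquad\kappa>1.
\]

For a positive definite matrix $\mQ$ put $\|u\|_\mQ=(u^T\mQ u)^{1/2}$. Define the residual variance, the absolute partial correlation, and the canonical correlation of disjoint sets $I,J$ by
\begin{gather*}
v_\mQ(j)=\min_{u:\,u_j=1}\|u\|_\mQ^2=\frac1{(\mQ^{-1})_{jj}},\qquad
\pc_\mQ(i,j)=\frac{|(\mQ^{-1})_{ij}|}{\sqrt{(\mQ^{-1})_{ii}(\mQ^{-1})_{jj}}},\\
\cc_\mQ(I,J)=\max_{x,y\neq0}\frac{x^T\mQ_{IJ}\,y}{\|x\|_{\mQ_{II}}\|y\|_{\mQ_{JJ}}}.
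\end{gather*}
The minimizer $u$ in the first formula is the \emph{residual vector} of $j$. Its other entries are the negated regression coefficients. For $\mQ=\mS_{SS}$ we write $v(j;S)$, $\pc(i,j;S)$ and, with $S=I\cup J$, $\cc(I,J)$. A hat means that $\mS_{SS}$ is replaced by the estimate $\widehat\mS_S$ of Section~\ref{sec:stat}. Note that $v(j;S)$ can only decrease when $S$ grows.

The learner receives $n$ independent copies of $X$, a confidence level $\delta\in(0,1/2)$, and the bounds $d,q,\kappa,\nu,\rho,\gamma$ on the model class. The letters $C,C_0,c$ denote positive absolute constants.

\section{Learning SEMs with unknown error variances}

\subsection{Identifiability}

\begin{assumption}[Identifiability margin]\label{ass:id}
For some $\gamma\in(0,1]$ one of the following holds, and the learner is told which.
\begin{enumerate}
\item[(B)] For every ancestral $A$ and every non-terminal vertex $j$ of $\G[A]$,
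\[\Omega^A_{jj}\ge(1+\gamma)\min_{k\in A}\Omega^A_{kk}.\]
\item[(F)] For every ancestral $A$ and every $j\notin A$ with $\pi(j)\not\subseteq A$,
\[v(j;A\cup\{j\})\ge(1+\gamma)\min_{k\notin A}v(k;A\cup\{k\}).\]
\end{enumerate}
\end{assumption}

Assumption 1 of \cite{GH} asks that every terminal vertex of $\G[A]$ have a smaller diagonal entry than every non-terminal vertex. It therefore implies (B) for some $\gamma>0$. Condition (B) asks this of only one terminal vertex.

\begin{assumption}[Edge strength]\label{ass:edge}
For some $\rho\in(0,1]$ we have $\pc(i,j;A)\ge\rho$ whenever $A$ is ancestral, $i$ is terminal in $\G[A]$ and $j\in\pi(i)$.
\end{assumption}

This constrains true edges only. Other entries of $\mO^A$ may be arbitrarily small or may cancel. The next proposition collects basic facts, essentially from \cite{GH}.

\begin{proposition}\label{prop:basic}
Let $A$ be ancestral.
\begin{enumerate}[(i)]
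\item For $j\in A$, $\Omega^A_{jj}=\sigma_j^{-2}+\sum_{l\in A}B_{lj}^2\sigma_l^{-2}\le\Omega_{jj}$. At most $dq$ indices $k\ne j$ have $\Omega^A_{kj}\ne0$, and they lie within distance $2$ of $j$ in the skeleton of $\G[A]$.
\item Let $i$ be terminal in $\G[A]$ and $F_i\subseteq S\subseteq A$. The regression of $X_i$ on $X_{S\setminus\{i\}}$ has coefficients $B_{ij}$ and residual variance $\sigma_i^2$, and
\[\pc(i,j;S)=|B_{ij}|\sqrt{v(j;S)}\,/\sigma_i\qquad(j\in S\setminus\{i\}).\]
Under Assumption~\ref{ass:edge}, this is at least $\rho$ for $j\in\pi(i)$ and zero otherwise.
\end{enumerate}
\end{proposition}

\begin{proposition}[Sufficient conditions]\label{prop:suff}
Let $b$ be the smallest absolute edge weight and let $\tau=\max_i\sigma_i^2\cdot\max_j\Omega_{jj}$.
\begin{enumerate}[(i)]
\item If the noise variances are equal, (B) holds with $\gamma=\min\{1,b^2\}$.
\item Assumption~\ref{ass:edge} holds with $\rho=b/\sqrt\tau$.
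\item Under Assumption~\ref{ass:edge} no vertex has more than $\kappa/\rho^2$ children. Hence one may always take $d=q+\lfloor\kappa/\rho^2\rfloor$.
\end{enumerate}
\end{proposition}

\begin{lemma}[Decay of correlations]\label{lem:decay}
Let $A$ be ancestral, and let $I,J\subseteq A$ be at distance greater than $r\ge0$ in the skeleton of $\G[A]$. Then $\cc(I,J)\le2\kappa e^{-r/\sqrt\kappa}$.
\end{lemma}

We can now describe the algorithms. Fix a working accuracy $\eta$ and a radius $r$ with
\begin{equation}\label{eq:eta}
0<\eta\le\tfrac1{20}\min\{\rho,\gamma,q^{-1/2}\},\qquad
r=\begin{cases}0&\text{if }\eta\le1/(12q),\\ \lceil\sqrt\kappa\log(4q\kappa)\rceil&\text{otherwise,}\end{cases}
\end{equation}
and put
\begin{equation}\label{eq:Gamma}
s=(d+1)q+1,\qquad D=\big(\kappa(d+1)/\eta\big)^2,\qquad\Gamma=4q^2(d+r)\log D.
\end{equation}
None of these depends on $p$ or $\delta$. Algorithm~\ref{alg:super} builds the superstructure $\gH$. Its clusters may overlap and are never deleted. Algorithm~\ref{alg:elim} then recovers the SEM inside $\gH$.

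\begin{algorithm}[ht]
\caption{Learning a superstructure.}\label{alg:super}
\begin{algorithmic}[1]
\State $\mathcal C\gets\{\{1\},\dots,\{p\}\}$, and $\gH\gets$ the empty graph on $[p]$.
\Repeat
\For{disjoint $I,J\in\mathcal C$ with $|I|+|J|\le q+1$}
\State If $\widehat\cc(I,J)\ge4\eta$ or $\dist_\gH(I,J)\le r$, add $I\cup J$ to $\mathcal C$.
\EndFor
\For{$S\in\mathcal C$ and distinct $i,j\in S$}
\State If $\widehat\pc(i,j;S)\ge4\eta$, add the edge $\{i,j\}$ to $\gH$.
\EndFor
\Until{neither $\mathcal C$ nor $\gH$ changes}
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Learning the SEM inside $\gH$, under condition (B).}\label{alg:elim}
\begin{algorithmic}[1]
\State $A\gets[p]$, $\widehat\mB\gets\mathbf 0$.
\For{$p$ rounds}
\State For $j\in A$, let $\widehat v_j\gets\min\{\widehat v(j;S):j\in S\subseteq A\cap\Ball_\gH(j,2),\ |S|\le s\}$.\label{line:score}
\State Choose $i$ maximizing $\widehat v_j$. Let $U$ be the set of its $\gH$-neighbors in $A$.
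\State Find $P\subseteq U$ with $|P|\le q$ such that, for all $T\subseteq U$ with $|T|\le q$,\label{line:test}
\Statex \hspace{4em}$\{j\in P\cup T:\widehat\pc(i,j;\{i\}\cup P\cup T)\ge4\eta\}=P$.
\State Set $\widehat\pi(i)\gets P$, and let $\widehat\mB_{i,P}$ be the regression coefficients given by $\widehat\mS_{\{i\}\cup P}$.
\State $A\gets A\setminus\{i\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

Under (F), Algorithm~\ref{alg:elim} starts from $A=\varnothing$. It scores each $j\notin A$ by line~\ref{line:score} with $A\cup\{j\}$ in place of $A$, and chooses $i$ with the smallest score. It finds the parents of $i$ in the same way and then adds $i$ to $A$.

\subsection{Statistical guarantees for estimation}\label{sec:stat}

\paragraph{Local covariance estimation.}
Say that $\mQ'$ is \emph{$\eta$-close} to $\mQ$ if $(1-\eta)\mQ\preceq\mQ'\preceq(1+\eta)\mQ$. Everything the algorithms compute is stable under such errors, whatever the condition number of $\mQ$.

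\begin{lemma}\label{lem:perturb}
Let $\mQ'$ be $\eta$-close to $\mQ\succ0$, with $\eta\le1/2$. Then $v_{\mQ'}(j)/v_\mQ(j)\in[1-\eta,1+\eta]$. Each partial or canonical correlation changes by at most $2\eta$. The two residual vectors $u,u'$ of a vertex satisfy $\|u'-u\|_\mQ\le2\eta\|u\|_\mQ$.
\end{lemma}

Let $K$ be the least odd integer with $K\ge24\Gamma+8\log(2p^2/\delta)$. Form $K$ disjoint blocks of $\ell=\lceil256\nu/\eta^2\rceil$ samples each. This is possible when
\begin{equation}\label{eq:nlocal}
n\ge C\nu\eta^{-2}\big(\log(p/\delta)+\Gamma\big).
\end{equation}
For $|S|\le s$ and $z\in\mathbb R^S$, let $\widehat\mu(z)$ be the median of the $K$ block averages of $(z^TX_S)^2$. We take $\widehat\mS_S$ to be any symmetric solution $\mQ$ of the linear program
\begin{equation}\label{eq:lp}
|z^T\mQ z-\widehat\mu(z)|\le\tfrac\eta4\,\widehat\mu(z)\qquad\text{for all }z\in\mathbb Z^S\text{ with }\|z\|_\infty\le\lceil4\sqrt{s\kappa}\,\rceil .
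\end{equation}

\begin{lemma}\label{lem:mom}
Fix $S$ with $|S|\le s$. With probability at least $1-e^{\Gamma-K/8}$, the program \eqref{eq:lp} is feasible and each of its solutions is $\eta$-close to $\mS_{SS}$.
\end{lemma}

The algorithms choose their sets $S$ from the data, so we need a fixed collection that contains all of them. Let $\gW$ be the graph joining $u\ne w$ when $|\Sigma_{uw}|\ge\eta/(d+1)$. Call a nonempty set \emph{local} if it has at most $q+1$ elements and is connected once we join all pairs at $\gW$-distance at most $qr+1$. Call $S$ \emph{admissible} if either
\begin{enumerate}[(a)]
\item $|S|\le q+1$ and $S$ is a union of two local sets, possibly equal; or
\item $|S|\le s$ and $S\subseteq\Ball_\gW(j,2q)$ for some $j\in S$.
\end{enumerate}
Let $\mathcal E$ be the event that the conclusion of Lemma~\ref{lem:mom} holds for every admissible set.

\begin{lemma}\label{lem:count}
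A ball of radius $t$ in $\gW$ has at most $D^t$ vertices. Each vertex lies in at most $e^\Gamma$ local sets, and there are at most $2p^2e^{2\Gamma}$ admissible sets. Consequently $\Pr(\mathcal E)\ge1-\delta$.
\end{lemma}

The following theorem is the key step. It uses no identifiability condition.

\begin{theorem}[Superstructure]\label{thm:super}
Under Assumption~\ref{ass:edge} and on the event $\mathcal E$, Algorithm~\ref{alg:super} examines only admissible sets, and all its clusters are local. Every edge of $\gH$ joins vertices at $\gW$-distance at most $q$. The final graph $\gH$ contains the skeleton of $\G$.
\end{theorem}

\begin{theorem}\label{thm:local}
Under Assumptions~\ref{ass:id} and~\ref{ass:edge}, if \eqref{eq:nlocal} holds, then with probability at least $1-\delta$ Algorithms~\ref{alg:super} and~\ref{alg:elim} return $(\widehat\G,\widehat\mB)$ with
\begin{equation}\label{eq:goal}
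\widehat\G=\G\qquad\text{and}\qquad|\widehat B_{ij}-B_{ij}|\le3\eta\,\sigma_i\sqrt{\Omega_{jj}}\quad\text{for all }i,j.
\end{equation}
\end{theorem}

The running time is $np^2e^{\cO(\Gamma)}$ (Section~\ref{sec:time}), which is polynomial when $\log(p/\delta)\ge\Gamma$. In the remaining range we use a routine combination of CLIME \cite{CLL} with an entrywise robust covariance estimate, as in \cite{ABFL}.

\begin{proposition}\label{prop:global}
Suppose that $\max_j\Sigma_{jj}\le V$, and that the columns of $\mO^A$ have $\ell_1$ norm at most $M$ for every ancestral $A$. Let $0<\Delta\le M$ and $n\ge C\nu V^2M^4\Delta^{-2}\log(p/\delta)$. One can compute a matrix $\widetilde\mS$ such that, with probability at least $1-\delta$, the programs
\[
\mathrm{LP}(S,j):\qquad\text{find }\omega\in\mathbb R^S\text{ with }\|\omega\|_1\le M,\quad\|\widetilde\mS_{SS}\,\omega-e_j\|_\infty\le\Delta/(2M)
\]
have the following properties for all $j\in S\subseteq[p]$.
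\begin{enumerate}[(i)]
\item Every solution has $\omega_j\le1/v(j;S)+\Delta$.
\item If $S$ is ancestral, a solution exists and every solution has $\|\omega-\mO^Se_j\|_\infty\le\Delta$.
\end{enumerate}
\end{proposition}

\begin{theorem}[Main theorem]\label{thm:main}
Let Assumptions~\ref{ass:id} and~\ref{ass:edge} hold, and let $\eta,s,\Gamma$ be as in \eqref{eq:eta} and \eqref{eq:Gamma}. There is an algorithm that achieves \eqref{eq:goal} with probability at least $1-\delta$ whenever
\[
n\ge\frac{C\nu}{\eta^2}\Big(\log\frac p\delta+\kappa^4s^2\,\Gamma\Big).
\]
Its running time is polynomial in the size of the data and in $1/\delta$, with an absolute exponent. If $\log(p/\delta)\ge\Gamma$, the term $\kappa^4s^2\Gamma$ can be omitted.
\end{theorem}

Taking the largest permitted $\eta$, and $d$ as in Proposition~\ref{prop:suff}(iii), gives \eqref{eq:intro}.

The rates of \cite{GH} treat weights and variances as constants. At the stated sample size, they need the margin and the edge weights to be at least of order $\varepsilon$. In that setting we obtain the following.

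\begin{corollary}[Weights and variances of order one]\label{cor:unit}
Let $0<\varepsilon\le1$. Suppose that $\varepsilon\le|B_{ij}|\le1$ on every edge, that $\max_i\sigma_i^2\le2\min_i\sigma_i^2$, and that Assumption~\ref{ass:id} holds with $\gamma=\varepsilon/\sqrt d$. Then
\[
n=C\nu\,\frac d{\varepsilon^2}\log\frac p\delta+\nu\cdot\mathrm{poly}(d,\kappa,1/\varepsilon)
\]
samples suffice to obtain $\widehat\G=\G$ and $\max_{i,j}|\widehat B_{ij}-B_{ij}|\le\varepsilon$ in polynomial time, with probability at least $1-\delta$.
\end{corollary}

\begin{corollary}[Polynomially growing condition number]\label{cor:kappa}
Let Assumptions~\ref{ass:id} and~\ref{ass:edge} hold and put $\eta=\frac1{20}\min\{\rho,\gamma,1/q\}$. If $\kappa\le\frac\eta{d+1}\,p^{1/(8dq^2)}$, then $C\nu(q^2+\rho^{-2}+\gamma^{-2})\log(p/\delta)$ samples suffice to achieve \eqref{eq:goal} in polynomial time, with probability at least $1-\delta$.
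\end{corollary}

The next theorem shows how little room is left. Its instances are Gaussian and also satisfy the original identifiability condition of \cite{GH}.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $d\ge3$, $2\le q\le d$, $p\ge(d+1)^4$ and $\rho,\gamma,\varepsilon\in(0,1/4]$. Consider any estimator that recovers $\G$ with probability at least $3/4$ on every SEM in a given class.
\begin{enumerate}[(i)]
\item For the class defined by (B) and Assumption~\ref{ass:edge}, with $\kappa\ge C_0(1+q\rho^2)^2$,
\[n\ge c\Big(\frac q{\log(2+q\rho^2)}+\rho^{-2}+\gamma^{-2}\Big)\log p.\]
\item For the class of Corollary~\ref{cor:unit} under (B), with $q=d$ and $\kappa\ge6d^3$, we have $n\ge c\,d\,\varepsilon^{-2}\log p$.
\end{enumerate}
\end{theorem}

\section{Learning SEMs with known error variances}

Suppose that the noise variances are $\alpha\sigma_i^2$, with the $\sigma_i$ known and $\alpha>0$ unknown. The variables $X_i/\sigma_i$ follow an equal-variance SEM on the same DAG, with weights $B'_{ij}=B_{ij}\sigma_j/\sigma_i$. Let $b\le1$ be a lower bound on the nonzero $|B'_{ij}|$, and let $\tau\ge1+\max_j\sum_l(B'_{lj})^2$. Let $\kappa_0$ bound the condition number of the rescaled covariance.

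\begin{corollary}\label{cor:known}
In this setting, $\G$ can be recovered in polynomial time with probability at least $1-\delta$ from
\[
n=C\nu\big(q+b^{-4}+\tau b^{-2}\big)\log(p/\delta)+\nu\cdot\mathrm{poly}(q,\kappa_0,\tau,1/b)
\]
samples.
\end{corollary}

The in-degree enters this coefficient additively. In the exhaustive-search bound of \cite{DKY} it multiplies the other two terms.

\section{Computational complexity}\label{sec:time}

We count operations on the event $\mathcal E$. An execution that exceeds this count, or meets an undefined step, is stopped and reports failure.

At most $2p^2e^{2\Gamma}$ matrices $\widehat\mS_S$ are ever needed. Each takes $ne^{\cO(\Gamma)}$ arithmetic operations and one linear program with $e^{\cO(\Gamma)}$ variables and constraints. By Lemma~\ref{lem:count} and Theorem~\ref{thm:super}, Algorithm~\ref{alg:super} inserts at most $pe^\Gamma$ clusters and at most $pe^\Gamma$ edges. The correlation test for a pair of clusters is run once, when the later of the two is created. The distance rule can be rechecked after every insertion in $pe^{\cO(\Gamma)}$ steps, because an $\gH$-ball of radius $r$ has at most $D^{qr}\le e^\Gamma$ vertices, each lying in at most $e^\Gamma$ clusters. Each round of Algorithm~\ref{alg:elim} examines $pe^{\cO(\Gamma)}$ sets.

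The total is $np^2e^{\cO(\Gamma)}$ operations and $p^2e^{\cO(\Gamma)}$ small linear programs. For fixed $d,\kappa,\nu,\eta$ and $\delta=1/p$, this is $\cO(p^2\log p)$ operations, counting a linear program of constant size as one step. The procedure used when $\log(p/\delta)<\Gamma$ takes $\cO(np^2)$ operations and $\cO(p^2)$ linear programs with $\cO(p)$ variables and constraints.

\appendix
\section{Detailed Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
The vector $X_A$ follows the SEM with matrix $\mB_{AA}$. Hence
\[
\mO^A=\sum_{l\in A}\sigma_l^{-2}a_la_l^T,\qquad a_l=(e_l-\mB_{l,*}^T)_A .
\]
This gives the diagonal. Since $a_l$ is supported on $F_l$, the entry $\Omega^A_{kj}$ vanishes unless $j$ and $k$ share a family in $A$. The family of $j$ contributes $|\pi(j)|$ such indices $k\neq j$, and the family of each child contributes at most $q$. This proves (i).

In (ii), $N_i$ is independent of $X_{A\setminus\{i\}}$, so it is the residual of the regression. The $i$-th column of $(\mS_{SS})^{-1}$ is therefore $(a_i)_S/\sigma_i^2$, which gives the formula for $\pc(i,j;S)$. Finally, $v(j;S)\ge v(j;A)$ implies $\pc(i,j;S)\ge\pc(i,j;A)$.
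\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:suff}]
We use Proposition~\ref{prop:basic} throughout. With common variance $\sigma^2$, a terminal vertex has $\Omega^A_{ii}=\sigma^{-2}$ and any other vertex has $\Omega^A_{jj}\ge(1+b^2)\sigma^{-2}$. This is (i). Part (ii) follows from $v(j;A)\ge1/\Omega_{jj}$. For (iii), $v(j;A)\le\kappa$ shows that each child $l$ of $j$ has $B_{lj}^2/\sigma_l^2\ge\rho^2/\kappa$. These numbers sum to at most $\Omega_{jj}\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decay}]
The spectrum of $\mO^A$ lies in $[1/\kappa,1]$. Let $k=\lfloor r/2\rfloor+1$. The Chebyshev polynomial of degree $k$, shifted to this interval and normalized at $0$, is a polynomial $R$ with $R(0)=1$ and
\[
\max_{x\in[1/\kappa,1]}|R(x)|\le2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^k\le2e^{-2k/\sqrt\kappa}\le2e^{-r/\sqrt\kappa}.
\]
The polynomial $f(x)=(1-R(x))/x$ has degree $k-1\le r/2$. By Proposition~\ref{prop:basic}(i), $f(\mO^A)_{IJ}=0$. Since $\mS_{AA}-f(\mO^A)=\mS_{AA}R(\mO^A)$, we get $\|\mS_{IJ}\|_2\le2\kappa e^{-r/\sqrt\kappa}$. Finally, $\cc(I,J)\le\|\mS_{IJ}\|_2$ because $\mS\succeq\mI$.
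\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:perturb}]
The claim about $v$ follows from its definition as a minimum. For $\mE=\mQ'-\mQ$ we have $|x^T\mE y|\le\eta\|x\|_\mQ\|y\|_\mQ$. Let $\|x\|_\mQ=\|y\|_\mQ=1$, and let $\theta,\theta'$ be the correlations of $x$ and $y$ under $\mQ,\mQ'$. Then $x^T\mQ'y=a\theta'$ for some $a\in[1-\eta,1+\eta]$, so
\[
|\theta'-\theta|\le|\theta'|\,|1-a|+|a\theta'-\theta|\le2\eta.
\]
Maximizing over $x,y$ supported on $I,J$ gives the claim for canonical correlations. A partial correlation is the absolute correlation in the $2\times2$ Schur complement on $\{i,j\}$. Schur complements are partial minima of the quadratic form, so they are also $\eta$-close and the same bound applies.

Finally, let $h=u'-u$. Optimality of $u$ and $u'$ gives $h^T\mQ u=h^T\mQ'u'=0$. Thus
\[
(1-\eta)\|h\|_\mQ^2\le h^T\mQ'h=-h^T\mE u\le\eta\|h\|_\mQ\|u\|_\mQ.\qedhere
\]
\end{proof}

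\begin{proof}[Proof of Lemma~\ref{lem:mom}]
Any linear form in $X$ can be written $Y=\sum_ic_iN_i$. By independence and $\nu\ge3$,
\begin{equation}\label{eq:hyper}
\E Y^4=\sum_ic_i^4\,\E N_i^4+3\sum_{i\ne j}c_i^2c_j^2\sigma_i^2\sigma_j^2\le\nu(\E Y^2)^2.
\end{equation}
Write $\|\cdot\|$ for the norm of $\mS_{SS}$. By Chebyshev's inequality, a block average of $(z^TX_S)^2$ misses $\|z\|^2$ by more than $\frac\eta8\|z\|^2$ with probability at most $64\nu/(\ell\eta^2)\le1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-K/8}$.

Let $L=\lceil4\sqrt{s\kappa}\,\rceil$. Since $s\le(d+1)^2$ and $s\le3dq$, we have $2L+1\le11\sqrt{s\kappa}\le D$, and the grid in \eqref{eq:lp} has at most $D^s\le e^\Gamma$ points. So, with the stated probability,
\[|\widehat\mu(z)-\|z\|^2|\le\tfrac\eta8\|z\|^2\qquad\text{for every grid point }z.\]
In particular $\frac12\|z\|^2\le\widehat\mu(z)\le\frac32\|z\|^2$. Hence $\mS_{SS}$ is feasible. For any solution $\mQ$, the matrix $\mE=\mQ-\mS_{SS}$ satisfies $|z^T\mE z|\le\frac\eta2\|z\|^2$ on the grid.

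Let $\zeta=\max_{u\neq0}|u^T\mE u|/\|u\|^2$, and take a maximizer with $\|u\|=L$. As $\mS\succeq\mI$, we have $\|u\|_\infty\le L$. Rounding $u$ gives a grid point $z$ with $\|u-z\|\le\sqrt{s\kappa}/2\le L/8$. Therefore
\[
\zeta L^2\le|z^T\mE z|+|(u-z)^T\mE(u+z)|\le\frac\eta2\cdot\frac{81}{64}L^2+\frac{17}{64}\,\zeta L^2,
\]
and $\zeta\le\frac{81}{94}\eta\le\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
We have $\sum_w\Sigma_{uw}^2\le\kappa^2$ and $\Sigma_{uu}\ge1$. So a closed neighborhood in $\gW$ has at most $D$ vertices, which gives the bound on balls.

A local set containing $u$ can be listed, with repetitions, as $u_0=u,u_1,\dots,u_q$, where each $u_t$ with $t\geq1$ is within distance $qr+1$ of an earlier entry. There are at most $(qD^{qr+1})^q\le D^{q^2r+2q}\le e^\Gamma$ such lists. Hence there are at most $p^2e^{2\Gamma}$ sets of type (a). There are at most $pD^{2q(s-1)}=pD^{2q^2(d+1)}\le pe^\Gamma$ sets of type (b).

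The admissible sets depend on $\mS$ but not on the data. By Lemma~\ref{lem:mom}, $\Pr(\mathcal E^c)\le2p^2e^{3\Gamma-K/8}\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:super}]
\emph{Step 1: sets with no $\gW$-edge between them.}
Let $I,J$ be disjoint and nonempty with $|I|+|J|\le q+1$, and suppose that no edge of $\gW$ joins them. Then
\[
\cc(I,J)\le\|\mS_{IJ}\|_2\le\sqrt{|I||J|}\,\frac\eta{d+1}\le\frac\eta2 .
\]
So the covariance of $X_{I\cup J}$ is $(\eta/2)$-close to its block-diagonal part. By Lemma~\ref{lem:perturb}, $\pc(i,j;I\cup J)\le\eta$ for $i\in I$ and $j\in J$. If $I\cup J$ is admissible, a second use of that lemma gives
\begin{equation}\label{eq:cut}
\widehat\cc(I,J)\le\tfrac52\eta<4\eta,\qquad\widehat\pc(i,j;I\cup J)\le3\eta<4\eta.
\end{equation}

\emph{Step 2: the search stays local.}
We show by induction over the insertions that all clusters are local and that all edges of $\gH$ join vertices at $\gW$-distance at most $q$. This is true initially. While it holds, every set examined is admissible of type (a).

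Suppose that $I\cup J$ is inserted. If $\widehat\cc(I,J)\ge4\eta$, then \eqref{eq:cut} shows that a $\gW$-edge joins $I$ and $J$. If $\dist_\gH(I,J)\le r$, then $\dist_\gW(I,J)\le qr$. In both cases $I\cup J$ is local.

Suppose that $\{i,j\}$ is inserted because $\widehat\pc(i,j;S)\ge4\eta$. Let $I$ be the component of $i$ in $\gW[S]$. If $j\notin I$, then \eqref{eq:cut} with $J=S\setminus I$ gives a contradiction. So $\dist_\gW(i,j)\le|S|-1\le q$.

\emph{Step 3: every family becomes a cluster.}
Consider the final $\mathcal C$ and $\gH$, and argue along a topological order. Let $A$ be the set of vertices preceding $i$, and assume that $\gH$ contains the skeleton of $\G[A]$. It suffices to prove $F_i\in\mathcal C$. Indeed, Proposition~\ref{prop:basic}(ii) then gives $\widehat\pc(i,j;F_i)\ge\rho-2\eta\ge4\eta$ for every $j\in\pi(i)$, so $\gH$ contains all edges into $i$.

Partition $F_i$ into as few clusters as possible, say $I_0,I_1,\dots,I_t$ with $i\in I_0$. A partition exists because singletons are clusters, and $t\le q$. Suppose that $t\ge1$. By minimality, no two parts satisfy the merging rule. Thus
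\begin{equation}\label{eq:unmerged}
\cc(I_a,I_{a'})<6\eta\quad\text{and}\quad\dist_\gH(I_a,I_{a'})>r\qquad(a\ne a').
\end{equation}
We claim that $\cc(I_a,I_{a'})\le1/(2q)$ for distinct $a,a'\ge1$. If $r=0$, this follows from $6\eta\le1/(2q)$. Otherwise, note that both parts lie in $A$. By the induction hypothesis their distance in the skeleton of $\G[A]$ exceeds $r$, so the claim follows from Lemma~\ref{lem:decay} and \eqref{eq:eta}.

Write $\|Y\|^2=\E Y^2$, and set
\[
Y_0=X_i-\sum_{j\in I_0\setminus\{i\}}B_{ij}X_j,\qquad Y_a=\sum_{j\in I_a}B_{ij}X_j\ \ (a\ge1),\qquad Z=\sum_{a=1}^tY_a.
\]
For $a\ge1$ and any $j\in I_a$, Proposition~\ref{prop:basic}(ii) gives $\|Y_a\|^2\ge B_{ij}^2\,v(j;F_i)\ge\rho^2\sigma_i^2$. Together with the claim, this yields
\begin{equation}\label{eq:Zlower}
\|Z\|^2\ge\Big(1-\frac{t-1}{2q}\Big)\sum_{a=1}^t\|Y_a\|^2\ge\frac12\sum_{a=1}^t\|Y_a\|^2\ge\frac t2\rho^2\sigma_i^2.
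\end{equation}
On the other hand, $Y_0=Z+N_i$ with $N_i$ independent of $Z$. By \eqref{eq:unmerged}, Cauchy--Schwarz and \eqref{eq:Zlower},
\[
\|Z\|^2=\E[Y_0Z]\le6\eta\|Y_0\|\sum_{a=1}^t\|Y_a\|\le6\eta\sqrt{2t}\,\|Y_0\|\,\|Z\|.
\]
Hence $\|Z\|^2\le72t\eta^2(\|Z\|^2+\sigma_i^2)$. By \eqref{eq:eta} we have $72t\eta^2\le1/2$, and so
\[
\|Z\|^2\le144\,t\eta^2\sigma_i^2\le0.36\,t\rho^2\sigma_i^2.
\]
This contradicts \eqref{eq:Zlower}. Therefore $t=0$ and $F_i\in\mathcal C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Work on $\mathcal E$. By Theorem~\ref{thm:super}, $\Ball_\gH(j,2)\subseteq\Ball_\gW(j,2q)$. Since $2q+1\le s$, every set used by Algorithm~\ref{alg:elim} is admissible of type (b). Assume inductively that the current set $A$ is ancestral. Note that $(1+\eta)/(1-\eta)<1+\gamma$.

Under (B), every set $S$ in line~\ref{line:score} has $v(j;S)\ge v(j;A)=1/\Omega^A_{jj}$. Equality holds when $S$ is the support of $\mO^Ae_j$. This set is among those scanned, by Proposition~\ref{prop:basic}(i) and Theorem~\ref{thm:super}. By Lemma~\ref{lem:perturb}, $\widehat v_j\,\Omega^A_{jj}\in[1-\eta,1+\eta]$. So a non-terminal vertex scores strictly less than a minimizer of $\Omega^A_{kk}$, and the chosen vertex $i$ is terminal.

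Under (F), we have $\widehat v_j\ge(1-\eta)\,v(j;A\cup\{j\})$ for every $j\notin A$. A minimizer $k$ of $v(k;A\cup\{k\})$ has $\pi(k)\subseteq A$, and the choice $S=F_k$ gives $\widehat v_k\le(1+\eta)\,v(k;A\cup\{k\})$. So the chosen vertex $i$ has $\pi(i)\subseteq A$.

In both cases $i$ is terminal in $\G[A\cup\{i\}]$, we have $\pi(i)\subseteq U$, and the next set $A$ is ancestral. By Proposition~\ref{prop:basic}(ii) and Lemma~\ref{lem:perturb}, whenever $\pi(i)\subseteq P\cup T$ the thresholded set in line~\ref{line:test} equals $\pi(i)$. Thus $P=\pi(i)$ passes the test, and any other $P$ fails it for $T=\pi(i)$.

Finally, let $h=(\widehat\mB_{i,*}-\mB_{i,*})^T$. Lemma~\ref{lem:perturb} gives $\|h\|_\mS\le2\eta\sigma_i$, and Cauchy--Schwarz gives $|h_j|\le\sqrt{\Omega_{jj}}\,\|h\|_\mS$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:global}]
Put $\xi=\Delta/(2M^2)$. By \eqref{eq:hyper} and Cauchy--Schwarz, $\E(X_jX_k)^2\le\nu V^2$. Let $\widetilde\Sigma_{jk}$ be the median of the block averages of $X_jX_k$. Use blocks of size $\lceil4\nu V^2/\xi^2\rceil$, and take their number to be the least odd integer above $8\log(p^2/\delta)$. Since $VM\ge1$ and $\Delta\le M$, the stated sample size suffices. The Chebyshev and Hoeffding bounds used in Lemma~\ref{lem:mom} show that $\max_{j,k}|\widetilde\Sigma_{jk}-\Sigma_{jk}|\le\xi$ with probability at least $1-\delta$.

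On this event, let $\omega$ solve $\mathrm{LP}(S,j)$ and put $y=\mS_{SS}\,\omega-e_j$. Then $\|y\|_\infty\le2M\xi=\Delta/M$. Part (i) follows from
\[
1/v(j;S)=\max_x\,(2x_j-x^T\mS_{SS}\,x)\ge\omega_j-\omega^Ty\ge\omega_j-\Delta.
\]
If $S$ is ancestral, then $\mO^Se_j$ is feasible, and $\|\omega-\mO^Se_j\|_\infty=\|\mO^Sy\|_\infty\le\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\log(p/\delta)\ge\Gamma$, run Algorithms~\ref{alg:super} and~\ref{alg:elim}. By Theorem~\ref{thm:local} they need $C\nu\eta^{-2}\log(p/\delta)$ samples. By Section~\ref{sec:time} they run in polynomial time, since $e^\Gamma\le p/\delta$.

Suppose that $\log(p/\delta)<\Gamma$. A column of $\mO^A$ has at most $s$ nonzero entries and Euclidean norm at most $1$. So we may apply Proposition~\ref{prop:global} with $V=\kappa$, $M=\sqrt s$ and $\Delta=\eta/\kappa$. This takes at most $C\nu\eta^{-2}\kappa^4s^2\Gamma$ samples. For an ancestral set $A$, let $\widehat\mO^A$ have the solutions of $\mathrm{LP}(A,j)$ as its columns. Since $\Omega^A_{jj}\ge1/\kappa$,
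\begin{equation}\label{eq:rel}
|\widehat\Omega^A_{jk}-\Omega^A_{jk}|\le\eta\sqrt{\Omega^A_{jj}\Omega^A_{kk}}\qquad(j,k\in A).
\end{equation}

Under (B), it follows that a minimizer of $\widehat\Omega^A_{jj}$ is terminal in $\G[A]$. Removing such vertices one at a time yields a topological order.

Under (F), solve $\mathrm{LP}(A\cup\{j\},j)$ for each $j\notin A$, and among the feasible programs choose the $j$ with the largest $\omega_j$. Let $v^*=\min_{k\notin A}v(k;A\cup\{k\})$. For a minimizer $k$ the set $A\cup\{k\}$ is ancestral, so its value is at least $(1-\eta)/v^*$. By Proposition~\ref{prop:global}(i) and $v(j;A\cup\{j\})\le\kappa$, a vertex with a parent outside $A$ has value at most $(1+\eta)/((1+\gamma)v^*)$, which is smaller. So we again obtain a topological order.

Now let $A$ consist of $i$ and its predecessors in this order. By \eqref{eq:rel}, the number $|\widehat\Omega^A_{ji}|\big/(\widehat\Omega^A_{ii}\widehat\Omega^A_{jj})^{1/2}$ is within $2\eta/(1-\eta)\le3\eta$ of $\pc(i,j;A)$. Thresholding it at $4\eta$ recovers $\pi(i)$. For $j\in\pi(i)$ put $\widehat B_{ij}=-\widehat\Omega^A_{ji}/\widehat\Omega^A_{ii}$, and put $\widehat B_{ij}=0$ otherwise. Using \eqref{eq:rel}, $|\Omega^A_{ji}|\le(\Omega^A_{ii}\Omega^A_{jj})^{1/2}$ and Proposition~\ref{prop:basic},
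\[
|\widehat B_{ij}-B_{ij}|\le\frac{2\eta}{1-\eta}\sqrt{\Omega^A_{jj}/\Omega^A_{ii}}\le3\eta\,\sigma_i\sqrt{\Omega_{jj}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:unit}, \ref{cor:kappa} and~\ref{cor:known}]
In Corollary~\ref{cor:unit} we have $\tau\le2(1+d)\le4d$. By Proposition~\ref{prop:suff}(ii) we may take $\rho=\varepsilon/(2\sqrt d)$. Apply Theorem~\ref{thm:main} with $q=d$ and $\eta=\varepsilon/(40\sqrt d)$. The error in \eqref{eq:goal} is at most $3\eta\sqrt\tau\le\varepsilon$.

In Corollary~\ref{cor:kappa} we have $r=0$, so $\Gamma=8dq^2\log(\kappa(d+1)/\eta)\le\log p$. The last sentence of Theorem~\ref{thm:main} applies.

For Corollary~\ref{cor:known}, work with the rescaled variables. Use median-of-means on $\cO(\nu\log(1/\delta))$ separate samples to estimate $\Sigma_{11}$ within a factor $2$, with probability $1-\delta/2$. If the estimate is $a$, the spectrum of $\mS$ lies in $[a/(2\kappa_0),2\kappa_0a]$. This fixes the units, with $\kappa=4\kappa_0^2$. Apply Theorem~\ref{thm:main} with failure probability $\delta/2$ and the values $\gamma=b^2$, $\rho=b/\sqrt\tau$, $d=q+\lfloor\kappa/\rho^2\rfloor$ from Proposition~\ref{prop:suff}.
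\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose uniformly among $R\ge16$ SEMs with distinct graphs. By Fano's inequality, success probability $3/4$ forces the mutual information $\mathcal I$ between this choice and the data to be at least $\frac34\log R-\log2\ge\frac12\log R$. We use three Gaussian ensembles. In each, a common rescaling gives the normalization $\mS\succeq\mI$.

\emph{The terms in $q$ and $\rho$.}
Take unit noise variances and the path $1\to2\to\dots\to p$ with weights $1/2$. Call its matrix $\mB_0$. Let $k=q-1$. Give vertex $p$ a further $k$ parents, chosen from $[p-2]$, each with weight $2\rho$. Thus $\mB=\mB_0+e_pw^T$ with $\|w\|_2^2=4k\rho^2$, and $R=\binom{p-2}k\ge p^{k/2}$.

In any ancestral set, the terminal vertex has diagonal entry $1$ and the others have diagonal entries in $[5/4,3/2]$. All weights are at least $2\rho$. So (B) and Assumption~\ref{ass:edge} hold. The singular values of $\mI-\mB_0$ lie in $[1/2,3/2]$. Put $y=(\mI-\mB_0)^{-T}w$, so that $y_p=0$ and $\|y\|_2^2\le16k\rho^2$. Then
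\[\mI-\mB=(\mI-e_py^T)(\mI-\mB_0),\qquad(\mI-e_py^T)^{-1}=\mI+e_py^T.\]
Hence the condition number of $\mS$ is at most $9(1+4\rho\sqrt k)^4\le C_0(1+q\rho^2)^2$.

The law of $X_{[p-1]}$ does not depend on $w$, and $X_p-X_{p-1}/2=w^TX+N_p$ has variance $1+\|y\|_2^2$. Since the Gaussian maximizes entropy for a given variance, $\mathcal I\le\frac n2\log(1+16k\rho^2)$. Therefore
\[
n\ge\frac{k\log p}{2\log(1+16k\rho^2)}.
\]
The logarithm in the denominator is at most $16k\rho^2$, and at most $4\log(2+q\rho^2)$. This gives the first two terms of (i).

\emph{The term in $\gamma$.}
Let $P_0$ and $P_1$ be the centered Gaussian laws with precision matrices
\[
\begin{pmatrix}1+\gamma&-1/2\\-1/2&1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1&-1/2\\-1/2&1+\gamma\end{pmatrix}.
\]
They come from the SEMs $1\to2$ and $2\to1$ with weight $1/2$, in which the parent has noise variance $(3/4+\gamma)^{-1}$ and the child has noise variance $1$. The determinants are equal, and a direct computation gives $\mathrm{KL}(P_1\|P_0)=\gamma^2/(3/2+2\gamma)\le\gamma^2$.

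Take $R=\lfloor p/2\rfloor\ge\sqrt p$ independent pairs, one with law $P_1$ and the rest with law $P_0$. Any leftover vertex is isolated with variance $1$. In every ancestral set, terminal vertices have diagonal entry at most $1$ and the others have $1+\gamma$. Edge strengths exceed $1/4$ and the condition number is at most $4$. Comparing with the law in which all pairs follow $P_0$ gives $\mathcal I\le n\gamma^2$. Hence $n\ge\frac14\gamma^{-2}\log p$. The largest of the three bounds is at least their average, which proves (i).

\emph{Part (ii).}
Let $k=d-1$, and consider $d+1$ vertices with unit noise variances. Put $X_0=N_0$ and $X_t=X_0+N_t$ for $1\le t\le k$. The last variable has two versions:
\[
P_0:\ X_d=\sum_{t=1}^kX_t+N_d,\qquad\quad P_1:\ X_d=\varepsilon X_0+\Big(1-\frac\varepsilon k\Big)\sum_{t=1}^kX_t+N_d.
\]
The two conditional means differ by $\frac\varepsilon k\sum_{t=1}^kN_t$, so $\mathrm{KL}(P_1\|P_0)=\varepsilon^2/(2k)$.

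Degrees are at most $d$ and weights lie in $[\varepsilon,1]$. In any ancestral set, a non-terminal vertex has a child of weight at least $1/2$, so (B) holds with margin $1/4$. In both versions $\operatorname{tr}\mS\le d(d+1)$ and $\operatorname{tr}\mO\le3d$. Disjoint unions of these models therefore have condition number at most $6d^3$.

Take $R=\lfloor p/(d+1)\rfloor\ge\sqrt p$ independent copies, exactly one of which has law $P_1$, and pad with isolated vertices of variance $1$. As before, $\mathcal I\le n\varepsilon^2/(2k)$. Hence $n\ge\frac12(d-1)\,\varepsilon^{-2}\log p$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABFL} M.~Avella-Medina, H.~Battey, J.~Fan and Q.~Li. Robust estimation of high-dimensional covariance and precision matrices. \emph{Biometrika}, 105(2), 2018.

\bibitem{CLL} T.~Cai, W.~Liu and X.~Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. \emph{Journal of the American Statistical Association}, 106(494), 2011.

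\bibitem{CDW} W.~Chen, M.~Drton and Y.~S.~Wang. On causal discovery with an equal-variance assumption. \emph{Biometrika}, 106(4), 2019.

\bibitem{DKY} C.~Daskalakis, V.~Kandiros and R.~Yao. Learning Gaussian DAG models without condition number bounds. arXiv:2511.06164, 2025.

\bibitem{DMS} S.~Demko, W.~F.~Moss and P.~W.~Smith. Decay rates for inverses of band matrices. \emph{Mathematics of Computation}, 43(168), 1984.

\bibitem{GTA} M.~Gao, W.~M.~Tai and B.~Aragam. Optimal estimation of Gaussian DAG models. In \emph{AISTATS}, 2022. arXiv:2201.10548.

\bibitem{GH} A.~Ghoshal and J.~Honorio. Learning linear structural equation models in polynomial time and sample complexity. arXiv:1707.04673, 2017.

\bibitem{HLOP} S.~Hwang, K.~Lee, S.~Oh and G.~Park. Bayesian approach to linear Bayesian networks. arXiv:2311.15610, 2023.

\bibitem{JZZ} J.~Jin, C.-H.~Zhang and Q.~Zhang. Optimality of graphlet screening in high dimensional variable selection. \emph{Journal of Machine Learning Research}, 15, 2014.

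\bibitem{LB} P.-L.~Loh and P.~B\"uhlmann. High-dimensional learning of linear causal networks via inverse covariance estimation. \emph{Journal of Machine Learning Research}, 15, 2014.

\bibitem{LM} G.~Lugosi and S.~Mendelson. Mean estimation and regression under heavy-tailed distributions: a survey. \emph{Foundations of Computational Mathematics}, 19, 2019.

\bibitem{MZ} S.~Mendelson and N.~Zhivotovskiy. Robust covariance estimation under $L_4$--$L_2$ norm equivalence. \emph{Annals of Statistics}, 48(3), 2020.

\bibitem{MVL} S.~Misra, M.~Vuffray and A.~Y.~Lokhov. Information theoretic optimal learning of Gaussian graphical models. In \emph{COLT}, 2020.

\bibitem{Park} G.~Park. Identifiability of additive noise models using conditional variances. \emph{Journal of Machine Learning Research}, 21, 2020.

\bibitem{PMPJ} G.~Park, S.~J.~Moon, S.~Park and J.-J.~Jeon. Learning a high-dimensional linear structural equation model via $\ell_1$-regularized regression. \emph{Journal of Machine Learning Research}, 22(102), 2021.

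\bibitem{PIM} E.~Perrier, S.~Imoto and S.~Miyano. Finding optimal Bayesian network given a super-structure. \emph{Journal of Machine Learning Research}, 9, 2008.

\bibitem{PB} J.~Peters and P.~B\"uhlmann. Identifiability of Gaussian structural equation models with equal error variances. \emph{Biometrika}, 101(1), 2014.

\bibitem{HOST} D.~Shin, B.~Kang, I.~Lee and G.~Park. Hold-out scoring for efficient Gaussian DAG learning. arXiv:2610.02785, 2026.

\bibitem{WWR} W.~Wang, M.~J.~Wainwright and K.~Ramchandran. Information-theoretic limits on sparse signal recovery: dense versus sparse measurement matrices. \emph{IEEE Transactions on Information Theory}, 56(6), 2010.

\end{thebibliography}
\end{document}
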